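# An elementary convergence proof for decomposition-based uncertainty analysis of feed-forward multicomponent systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Uncertainty can be propagated through a feed-forward system by sampling each component separately and reweighting the samples afterwards. Amaral, Allaire and Willcox proposed such a procedure, and their main theorem states that it converges in distribution. This paper gives a self-contained proof by one induction, resting on the law of large numbers and the continuity of translation in $L^1$. We work in their setting of independent system inputs and known proposal densities that dominate the targets, with exact marginalization and one kernel bandwidth satisfying the usual consistency conditions. The component functions need only be differentiable almost everywhere. The proof accounts for the errors in the estimated weights, which the original argument does not track. An example shows that the conclusion cannot be strengthened to almost sure convergence.

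KEY WORDS: uncertainty propagation; importance sampling; density estimation; decomposition; total variation

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $f_m$ | Function computed by Component $m$ |
| $g_m$ | Assembled density for the first $m$ components |
| $K_m,\ L$ | Kernel and bandwidth |
| $p_m,\ q_m,\ \hat q_m$ | Proposal, target and estimated target input densities |
| $r_m$ | Weighted kernel estimate for Component $m$ |
| $X$ | True vector of system variables |
| $\mathcal I_m,\ \mathcal O_m,\ \mathcal V_m$ | Indices of the inputs of Component $m$, of its outputs, and of both |
| $\mathcal S_m,\ \mathcal T_m$ | Indices of its new inputs and of its inputs already encountered |
| $\mathcal U_m$ | Indices of the variables of the first $m$ components |

## 1. INTRODUCTION

The components of an engineered system often belong to different groups, and running them together may be impractical. In the method of Amaral, Allaire and Willcox [1], each group samples its own component offline from a proposal distribution. An online phase then reweights, smooths and joins these samples without evaluating any component again.

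Theorem 1 of [1] states that the estimated system variables converge in distribution to the true ones. Its proof sorts the components into layers. It then combines strong uniform consistency of kernel estimates, an importance sampling lemma, Skorokhod's representation theorem on each piece of a partition, and a factorization of the joint density. Two points are left open. The sampling lemma concerns exact weights, whereas the procedure uses estimated ones. Also, the factorization involves the joint density of a component's inputs and outputs, which does not exist because these variables lie on the graph of a function.

Subsequent work has extended or modified the method. It is developed further in [2], and a related approach for partial differential equations appears in [3]. Density ratios have been replaced by weights that minimize an $L_2$ criterion [4] or a Wasserstein distance [5]. Recent bounds relate importance sampling error to the integrated error of an estimated proposal density [6]. We know of no other proof of the theorem of [1].

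Our approach is to show that the assembled density is close in total variation to the law of $X+L\Delta$. Here $X$ is the true vector of system variables, $L$ is the common bandwidth, and the random vector $\Delta$ does not depend on the sample size. Under the assumptions of Section 2, this statement passes from one component to the next, and the theorem follows because $L\to0$. No layers, partitions, representation theorem, uniform consistency theorem or factorization of the true law are needed. If one grants, as the original proof does, that every component receives a consistent estimate of its target density, then Lemma 1 below already gives the convergence of each variable. The rest of the argument proves that premise and gives joint convergence.

The tools are classical. Lemma 2 adapts the truncation argument of the $L^1$ theory of density estimation [7]. Lemma 3 is an instance of the stability of conditional independence in total variation; see [8] for a closely related statement. The recursion for $\Delta$ is ordinary first-order error propagation.

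Section 2 fixes the assumptions. Section 3 describes the procedure and proves one lemma for each of its operations. Section 4 contains the proof of the theorem, some variants and the example, and Section 5 concludes.

## 2. PROBLEM STATEMENT

**Definition 1**
A system has variables $x_1,\dots,x_d$ and $M$ components. Component $m$ has disjoint sets $\mathcal I_m$ and $\mathcal O_m$ of input and output indices and a Borel function $f_m:\mathbb R^{\mathcal I_m}\to\mathbb R^{\mathcal O_m}$. Put $\mathcal U_0=\emptyset$ and

$$\mathcal V_m=\mathcal I_m\cup\mathcal O_m,\quad \mathcal U_m=\mathcal U_{m-1}\cup\mathcal V_m,\quad \mathcal T_m=\mathcal I_m\cap\mathcal U_{m-1},\quad \mathcal S_m=\mathcal I_m\setminus\mathcal U_{m-1},$$

with $\mathcal U_M=\{1,\dots,d\}$. The system is *feed-forward* if $\mathcal O_m\cap\mathcal U_{m-1}=\emptyset$ for every $m$. The true vector $X$ is then determined by the system inputs $X_{\mathcal S_1},\dots,X_{\mathcal S_M}$ through $X_{\mathcal O_m}=f_m(X_{\mathcal I_m})$.

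We consider a feed-forward system with $n$ samples per component and assume the following.

* **(A1)** The vectors $X_{\mathcal S_m}$ are independent, with densities $s_m$.
* **(A2)** The law of $X_{\mathcal I_m}$ is absolutely continuous with respect to a known proposal density $p_m$. It therefore has a density $q_m$ that vanishes wherever $p_m$ does.
* **(A3)** Each $f_m$ is differentiable almost everywhere.
* **(A4)** Each kernel $K_m$ is a probability density on $\mathbb R^{\mathcal V_m}$. The deterministic bandwidth $L=L(n)>0$ satisfies $L\to0$ and $nL^{|\mathcal V_m|}\to\infty$ for every $m$.

Assumptions (A1) and (A2) are standing requirements of [1, Sections 3.2–3.5]. Although [1] also mentions estimating $p_m$, its Algorithm 1 and its proof use the exact proposal density, as we do.

Assumption (A3) is weaker than the hypothesis of [1], where $f_m$ is one-to-one and continuously differentiable on pieces whose boundaries have measure zero.

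Assumption (A4) makes explicit the consistency that [1, Section 3.4] requires of its kernel estimator. Indeed, an ordinary kernel estimate in dimension $D$ is $L^1$-consistent exactly when $L\to0$ and $nL^D\to\infty$ [7]; we do not use this result. Fixed scale factors for individual components or coordinates can be absorbed into the kernels. Bandwidths of different orders are considered in Section 4.2.

## 3. DECOMPOSITION-BASED MULTICOMPONENT UNCERTAINTY ANALYSIS

### 3.1. Overview of the procedure

A density evaluated at only some of its variables denotes the corresponding marginal. A density in no variables equals one.

**Algorithm 1: The procedure of [1].**

*Offline.* Independently for each $m$, draw $Y_m^1,\dots,Y_m^n$ i.i.d. from $p_m$ and store $Z_m^i=(Y_m^i,f_m(Y_m^i))$.

*Online.* Starting from $g_0=1$, compute for $m=1,\dots,M$

$$\hat q_m(x_{\mathcal I_m})=g_{m-1}(x_{\mathcal T_m})\,s_m(x_{\mathcal S_m}),\tag{1}$$

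$$w_m^i\propto \hat q_m(Y_m^i)/p_m(Y_m^i),\qquad \textstyle\sum_i w_m^i=1,\tag{2}$$

$$r_m(v)=\sum_{i=1}^n w_m^i\,L^{-|\mathcal V_m|}K_m\big((v-Z_m^i)/L\big),\tag{3}$$

$$g_m(x_{\mathcal U_m})=g_{m-1}(x_{\mathcal U_{m-1}})\,\frac{r_m(x_{\mathcal V_m})}{r_m(x_{\mathcal T_m})}.\tag{4}$$

If all the ratios in (2) vanish, take equal weights. Where the denominator in (4) is zero or infinite, replace the quotient by any fixed density in the new variables. The product $g_{m-1}s_m$ is Equation (12) of [1] with the kernel estimates inserted, and (1) is its marginal on the inputs of Component $m$.

Let $\|\cdot\|$ be the total variation norm, which for densities is the $L^1$ norm. For possibly random probability measures depending on $n$, write

$$\mu\approx\nu\quad\text{if}\quad \mathbb E\|\mu-\nu\|\to0\ \text{ as } n\to\infty.$$

In this notation, a random vector stands for its law. The relation is transitive. It is preserved when the same map or conditional distribution is applied to both sides, even one that depends on $n$. In particular, we may take marginals or append independent variables.

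We use one analytic fact. Let $(A,W)$ be a fixed pair such that $A$ has a conditional density $h$ given $W$, and let $e_n(W)\to0$ almost surely. Then

$$(A+e_n(W),\,W)\approx(A,W).\tag{5}$$

Indeed, the distance equals $\mathbb E\int|h(a-e_n(W)\mid W)-h(a\mid W)|\,da$. The integral is at most 2 and tends to zero by continuity of translation in $L^1$.

### 3.2. Sample weighting

In the next two lemmas we fix a component and omit its index. Put $a^i=q(Y^i)/(n\,p(Y^i))$.

**Lemma 1**
If $\hat q$ is independent of the samples $(Y^i)_{i\le n}$ and $\hat q\approx q$, then $\mathbb E\sum_i|w^i-a^i|\to0$. Consequently, for every bounded Borel function $\varphi$,

$$\mathbb E\Big|\sum_i w^i\varphi(Z^i)-\mathbb E\varphi(X_{\mathcal V})\Big|\to0.\tag{6}$$

*Proof*
Put $b^i=\hat q(Y^i)/(n\,p(Y^i))$. Independence gives $\mathbb E\sum|b^i-a^i|\le\mathbb E\|\hat q-q\|$, and normalization gives $\sum|w^i-b^i|=|1-\sum b^i|$. Hence

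$$\mathbb E\sum|w^i-a^i|\le\mathbb E\Big|1-\sum a^i\Big|+2\,\mathbb E\|\hat q-q\|.$$

By (A2) and the law of large numbers, $\sum a^i\varphi(Z^i)\to\mathbb E\varphi(X_{\mathcal V})$ in mean. The case $\varphi=1$ proves the first claim, and (6) follows. □

### 3.3. Density estimation

**Lemma 2**
Under the hypotheses of Lemma 1, $r\approx X_{\mathcal V}+L\varepsilon$, where $\varepsilon$ has density $K$ and is independent of $X$.

*Proof*
Let $u$ be the sum (3) with $a^i$ in place of $w^i$. Then $\mathbb E\|r-u\|\to0$ by Lemma 1, and $\mathbb Eu$ is the density of $X_{\mathcal V}+L\varepsilon$. It remains to show that $\mathbb E\|u-\mathbb Eu\|\to0$.

Delete the terms with $na^i>R$ or $|Z^i|>R$, and set $K(t)$ to zero where $K(t)>R$ or $|t|>R$. This gives a function $u_R\le u$. The expected mass removed, $\delta_R$, does not depend on $n$ and tends to zero as $R\to\infty$.

Put $D=|\mathcal V|$. Each value $u_R(v)$ is an average of $n$ i.i.d. variables in $[0,R^2L^{-D}]$, so its variance is at most $R^2(nL^D)^{-1}\mathbb Eu_R(v)$. For $L\le1$, the function $u_R$ vanishes outside the centered ball $B$ of radius $2R$. The Cauchy–Schwarz inequality gives

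$$\mathbb E\|u-\mathbb Eu\|\le2\delta_R+\int_B\sqrt{\operatorname{Var}u_R(v)}\,dv\le2\delta_R+R\sqrt{\frac{\operatorname{vol}B}{nL^D}}.$$

Let $n\to\infty$ and then $R\to\infty$. □

### 3.4. Dependence among variables

**Lemma 3**
Let $A,B,C$ be random vectors, possibly depending on $n$, with $A$ and $C$ conditionally independent given $B$. If random densities $g$ and $r$ satisfy $g\approx(A,B)$ and $r\approx(B,C)$, then $g(a,b)\,r(c\mid b)\approx(A,B,C)$.

*Proof*
Let $\rho=r(\cdot\mid b)$, let $\kappa$ be the conditional law of $C$ given $B$, and let $g_B,r_B$ be the marginals in $b$. Because $g_B\approx B\approx r_B$,

$$g_B\rho\approx r_B\rho=r\approx(B,C)\approx g_B\kappa.$$

Neither $\rho$ nor $\kappa$ depends on $a$, so $\|g\rho-g\kappa\|=\|g_B\rho-g_B\kappa\|$. Thus $g\rho\approx g\kappa$, and $g\kappa\approx(A,B,C)$ by conditional independence. □

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence

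**Theorem 1**
Apply Algorithm 1 to a feed-forward system satisfying (A1)–(A4). Then (6) holds for every component, and

$$\mathbb E\Big|\int\varphi\,g_M-\mathbb E\varphi(X)\Big|\to0\tag{7}$$

for every bounded continuous $\varphi$ on $\mathbb R^d$. In particular, a draw from the weighted samples of Component $m$ converges in distribution to $X_{\mathcal V_m}$, and a draw from $g_M$ converges in distribution to the whole vector $X$.

*Proof*
Take vectors $\varepsilon^m$ with densities $K_m$, independent of each other and of $X$. At stage $m$, write $\mathcal U=\mathcal U_{m-1}$ and omit the index $m$ from $f_m$, $\varepsilon^m$ and the other index sets. Define $\Delta$ stage by stage through

$$\Delta_{\mathcal S}=\varepsilon_{\mathcal S},\qquad \Delta_{\mathcal O}=\varepsilon_{\mathcal O}+\partial_{\mathcal T}f(X_{\mathcal I})\,(\Delta_{\mathcal T}-\varepsilon_{\mathcal T}).$$

The partial Jacobian $\partial_{\mathcal T}f(X_{\mathcal I})$ exists almost surely by (A2) and (A3). Given $(X,\Delta_{\mathcal U},\varepsilon_{\mathcal T})$, the new coordinates are a translate of $(\varepsilon_{\mathcal S},\varepsilon_{\mathcal O})$ and so have a conditional density. Hence $\Delta$ has a conditional density given $X$.

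We prove by induction that

$$g_m\approx(X+L\Delta)_{\mathcal U_m}.\tag{8}$$

This is trivial for $m=0$. Assume it for $m-1$.

*Step 1: the estimated target is consistent.* The vector $X_{\mathcal T}$ has a density by (A2), so the pair $(X_{\mathcal T},\Delta_{\mathcal U})$ has a joint density. This pair is independent of $(X_{\mathcal S},\varepsilon)$. Thus $X_{\mathcal T}$ has a conditional density given $(\Delta_{\mathcal U},X_{\mathcal S},\varepsilon)$. With $\xi=X_{\mathcal T}+L(\Delta_{\mathcal T}-\varepsilon_{\mathcal T})$, fact (5) gives

$$X_{\mathcal T}+L\Delta_{\mathcal T}\approx X_{\mathcal T},\qquad(\xi,X_{\mathcal S},\varepsilon)\approx(X_{\mathcal T},X_{\mathcal S},\varepsilon).\tag{9}$$

The first relation, the induction hypothesis and (A1) show that $\hat q_m\approx q_m$. Since $\hat q_m$ uses only the samples of earlier components, Lemmas 1 and 2 apply. They give (6) and $r_m\approx X_{\mathcal V}+L\varepsilon$.

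*Step 2: attach the component.* Define

$$\tilde X_{\mathcal U}=X_{\mathcal U}+L\Delta_{\mathcal U},\qquad \tilde X_{\mathcal V}=\big(\xi,\,X_{\mathcal S},\,f(\xi,X_{\mathcal S})\big)+L\varepsilon.\tag{10}$$

The two definitions agree on $\mathcal T=\mathcal U\cap\mathcal V$. The induction hypothesis says that $g_{m-1}\approx\tilde X_{\mathcal U}$. The second relation in (9) gives $\tilde X_{\mathcal V}\approx X_{\mathcal V}+L\varepsilon\approx r_m$.

Because $\xi=\tilde X_{\mathcal T}-L\varepsilon_{\mathcal T}$, the vector $\tilde X_{\mathcal V}$ is a function of $\tilde X_{\mathcal T}$ and of the pair $(X_{\mathcal S},\varepsilon)$, which is independent of $\tilde X_{\mathcal U}$. Lemma 3, with $B=\tilde X_{\mathcal T}$, therefore gives $g_m\approx\tilde X$.

*Step 3: linearize.* The vectors $\tilde X$ and $(X+L\Delta)_{\mathcal U_m}$ agree outside $\mathcal O$. Differentiability of $f$ at $X_{\mathcal I}$ gives

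$$\tilde X_{\mathcal O}=X_{\mathcal O}+L(\Delta_{\mathcal O}+e_n),$$

where $e_n\to0$ almost surely. The remainder $e_n$ and all coordinates outside $\mathcal O$ are functions of $W=(X,\Delta_{\mathcal U},\varepsilon_{\mathcal I})$. Since $\Delta_{\mathcal O}$ has a conditional density given $W$, fact (5) yields $\tilde X\approx(X+L\Delta)_{\mathcal U_m}$. This proves (8).

Finally, $X+L\Delta\to X$ almost surely, so (8) with $m=M$ implies (7). □

### 4.2. Variants of the procedure

The proof uses $\hat q_m$ and $r_m$ only up to errors that vanish in $L^1$. It therefore also covers the following implementation choices.

1. *Estimated system inputs.* Any density $\hat q_m\approx q_m$ that is independent of the samples of Components $m,\dots,M$ may replace (1). In particular, a component fed only by system inputs may use its exact target. Densities of system inputs may also be estimated from $n$ separate target samples, as in the proof in [1]. Such estimates are consistent by (5) and Lemma 2, applied with $p=q$ and no outputs.

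2. *Monte Carlo marginalization.* Each value $\hat q_m(Y_m^i)$ may be replaced by an average of $N_m$ conditionally i.i.d., nonnegative, unbiased estimates. For fixed $n$, the expected total change in the $b^i$ tends to zero as $N_m\to\infty$, by the law of large numbers and dominated convergence. It suffices that $N_1,\dots,N_M$, chosen in turn, grow fast enough with $n$.

3. *Data-driven bandwidths.* A bandwidth $\hat L$ computed at stage $m$ may be used if $\hat L/L\to1$ in probability, because dilation is continuous in $L^1$.

4. *Final resampling.* The average of $\varphi$ over $N$ independent draws from $g_M$ differs from $\int\varphi\,g_M$ by at most $N^{-1/2}\sup|\varphi|$ in mean. Thus (7) also holds for their empirical distribution as $n,N\to\infty$.

Bandwidths of different orders can be treated under a rank condition, by a known change-of-variables argument (compare [9]). This supplement is not needed for Theorem 1.

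**Proposition 1**
Assume (A1) and (A2), and let each $f_m$ be continuously differentiable on an open set of full measure. Suppose that the Jacobian of each $X_{\mathcal T_m}$ with respect to the system inputs has rank $|\mathcal T_m|$ almost surely. Then the conclusions of Theorem 1 hold with separate deterministic bandwidths satisfying $L_m\to0$ and $nL_m^{|\mathcal V_m|}\to\infty$.

*Proof*
Define $\tilde X$ recursively by the second formula in (10), with $L=L_m$ and $\xi=\tilde X_{\mathcal T}-L_m\varepsilon_{\mathcal T}$. Then $\tilde X\to X$ almost surely. It suffices to prove $\tilde X_{\mathcal T}\approx X_{\mathcal T}$ at every stage. Independence and (5) then give the second relation in (9), and Steps 1 and 2 give $g_m\approx\tilde X_{\mathcal U_m}$.

Fix all the $\varepsilon^m$, and write $X_{\mathcal T}=F(\Xi)$ and $\tilde X_{\mathcal T}=F_n(\Xi)$, where $\Xi$ collects the system inputs. Near almost every value of $\Xi$, we have $F_n\to F$ in $C^1$. Appending suitable coordinates of $\Xi$ turns $F$, and $F_n$ for large $n$, into diffeomorphisms on a small ball. For a continuous density with compact support in that ball, the change-of-variables formula shows that the image densities converge in $L^1$. Finite mixtures of such densities approximate the density of $\Xi$ in $L^1$, so $F_n(\Xi)\approx F(\Xi)$. Integrating over the $\varepsilon^m$ completes the proof. □

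If the $f_m$ are $C^\infty$ on those open sets, the rank condition is automatic: the critical values of $F$ form a null set by Sard's theorem, and $X_{\mathcal T}$ has a density.

### 4.3. Example on the mode of convergence

Theorem 1 gives convergence in mean over the offline samples. Almost sure convergence can fail, even for piecewise smooth, one-to-one functions.

Let $X_1$ be uniform on $(0,1)$, and consider the two components $X_2=e^{-1/X_1}$ and $X_3=X_2$. Take $p_1=q_1$, standard Gaussian kernels and $L=n^{-1/6}$. For $k\ge1$, let $p_2$ spread mass $1/(k\,64^k)$ uniformly on $B_k=(-2^{-k},-2^{-k-1}]$, with the remaining mass uniform on $(0,1)$. Each component uses the first $n$ terms of an infinite sample sequence. We examine $n=64^k$, for which $L=2^{-k}$.

For $k\ge2$ we have $\mathbb P(X_2\le2^{-k})=1/(k\log2)$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely a fraction at least $1/k$ of the first component's outputs lies in $(0,2^{-k}]$ for all large $k$. Then $\hat q_2\ge c\,2^k/k$ on $B_k$, where $c$ is the standard normal density at 2. A sample of Component 2 in $B_k$ therefore has unnormalized weight $b^i\ge c/2$.

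The events that some sample with index in $(64^{k-1},64^k]$ falls in $B_k$ are independent and have probabilities of order $1/k$. Almost surely, infinitely many of them occur.

On $(0,1)$ we have $\hat q_2/p_2\le2^k$. Given $\hat q_2$, the sum of the $b^i$ over positive samples thus has mean at most 1 and variance at most $16^{-k}$. Almost surely, this sum is at most 2 for all large $k$.

It follows that the weighted empirical distribution function of the input of Component 2 is at least $c/(c+4)$ at zero for infinitely many $n$. The true distribution function is continuous and vanishes there.

## 5. CONCLUSION

Under (A1)–(A4), the convergence of decomposition-based uncertainty analysis reduces to one statement, $g_m\approx(X+L\Delta)_{\mathcal U_m}$, which each stage of the online phase preserves. This proves the theorem of [1] for all system variables jointly, with the component sample sizes growing together and without injectivity of the component functions.

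The argument gives no rate. It does not treat estimated proposal densities, a fixed number of inner Monte Carlo samples, or bandwidths of different orders when the hypotheses of Proposition 1 fail. These questions, and systems with feedback, require further work.
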